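# The Price of Pareto Efficiency in Multi-Party RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned on behalf of many parties should not leave a large gain unclaimed that one party could receive at no cost to the others. We study the largest such gain, the Pareto gap, in offline reinforcement learning from human feedback (RLHF). There are $M$ parties, each providing $n$ comparisons, whose linear rewards have dimension $d$ and joint rank $r$. When the comparison covariance has eigenvalues at least $\lambda$, we show that the minimax Pareto gap is of order $\sqrt{(rd+\log M)/(\lambda n)}$. Although exact Nash-welfare maximizers are Pareto efficient, welfare and efficiency conflict under estimation. If the welfare loss must be at most $\eta$, the minimax gap increases by a term of order
$$\frac{r}{\eta+r/M}\sqrt{\frac{d}{\lambda Mn}}.$$
For sufficiently large $n$, our bounds match up to constants, for deterministic and for randomized policies. The optimal learner weights the parties by solving an experimental-design problem. We also treat Utilitarian and Egalitarian welfare, and identify the roles of population diversity and offline coverage.

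## 1 Introduction

Pluralistic alignment turns the feedback of parties who disagree into one policy. A common approach is to learn a reward for each party and maximize a social-welfare function. Pareto efficiency is one reason to do so: at a maximizer of Nash or Utilitarian welfare, nobody can gain unless somebody else loses.

Zhong et al. (2024) proposed a finite-sample form of this property. They call a policy $\tau$-approximate Pareto efficient if no alternative raises one party's value by a factor $1+\tau$ while lowering nobody's. They bound $\tau$ by $M$ times their bound on the Nash-welfare loss, so the guarantee is informative only when each party supplies more than $M^2$ comparisons. Their argument treats efficiency as a consequence of welfare. The following example shows that the two can compete.

**Example ($M$ parties and two decisions).** A policy is a pair $(t,u)\in[0,1]\times[-1,1]$. Up to a common constant, the rewards are
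$$R_1(t,u)=t,\qquad R_m(t,u)=-\kappa t+\sigma a u\quad(m\ge2).$$
The sign $\sigma$ is unknown, and $a\approx(Mn)^{-1/2}$ is too small for the data to reveal it. With constant probability a learner chooses $\sigma u\le0$. Correcting $u$ gives the majority a surplus of at least $a$, which pays for raising $t$ by $a/\kappa$. Party 1 can therefore gain $a/\kappa$ at nobody's expense. The learner can prevent this by choosing $t$ near $1$, but for $\kappa\gg1/M$ this loses about $\kappa$ in welfare.

This leads to our question:

> *How close to Pareto efficient can a policy learned from party-indexed comparisons be, and how much welfare must be given up to get there?*

**Our approach and technical novelty.** Equal weights estimate welfare well, but they register one party's gain only at scale $1/M$. We construct weights that register every large Pareto improvement at scale $1/r$ and are spread out enough for estimation errors to cancel. Both properties follow from the optimality conditions of a D-optimal design whose design points are the parties. For the lower bounds, we show that every learner leaves a small surplus to all parties at once. We then build a convex policy set in which, starting from any policy, this surplus can be passed to a single party.

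Write $\varepsilon=\sqrt{d/(\lambda n)}$ for the estimation error of one party. Our contributions are as follows.

- **The minimax Pareto gap.** The optimal gap is of order $\sqrt r\,\varepsilon+\sqrt{\log M/(\lambda n)}$. Our algorithm needs neither the rank nor a diversity assumption.
- **The welfare–efficiency frontier.** We determine the optimal gap as a function of the permitted welfare loss. A learner whose loss vanishes has worst-case gap at least of order $\sqrt M\,\varepsilon$, even at rank two. When $M\gg r$, a gap of order $\sqrt r\,\varepsilon$ costs welfare of order $\sqrt{r/M}$, however large $n$ is.
- **The roles of diversity and coverage.** Under the diversity assumption of Zhong et al., the conflict disappears. The optimal gap is then $r\varepsilon/\sqrt M$, which decreases with $M$. If only the welfare-optimal policy is covered, a factor $\sqrt M$ is unavoidable.

### 1.1 Related Work

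**Offline and pluralistic RLHF.** Zhu et al. (2023) analyze offline RLHF with one linear reward. Our model and efficiency notion come from Zhong et al. (2024), whose Theorem 3.7 is the closest earlier result. It gives, at fixed confidence,
$$\tau\lesssim C^*M\sqrt{\frac{r^2+dr^2\log d/M+\log M}{n}}.\tag{1}$$
Here $C^*$ measures coverage of the optimal policy, and the hidden constant depends on the extreme eigenvalues of the comparison covariance. Later work studies computation (Xiong and Singh, 2025) and incentives (Kleine Buening et al., 2025). Ge et al. (2024) show that fitting a single linear reward can violate unanimity even with complete preference information. Halpern et al. (2026) survey the area. We know of no earlier statistical lower bound for the Pareto gap, or for its trade-off with welfare.

**Multi-objective learning.** In Pareto set identification (Auer et al., 2016; Kone et al., 2025), the usual relaxation excludes alternatives that improve *every* objective by $\tau$. One such policy can be found at rate $\varepsilon$ by serving a single party, so the phenomena studied here do not arise. Nwankwo et al. (2024) use low rank to denoise scalarized outcomes. Obtaining efficient points from positive weights, or from a max-min objective with a small linear term, is classical (Geoffrion, 1968; Steuer and Choo, 1983). Our concern is how to choose the weights from noisy data.

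**Optimal design and bias reduction.** We use the optimality conditions of Kiefer and Wolfowitz (1960) in a regularized form, as in kernel bandits (Camilleri et al., 2021). Lattimore et al. (2020) use such designs to limit the amplification of uniform errors. In that literature a design selects what to sample, whereas ours sets welfare weights. Our value estimator adapts the split-sample Taylor method of Koltchinskii and Li (2023). Aiyer and Shao (2026) obtain exponentially small bias for average utilities from repeated comparisons of the same pair.

## 2 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$ and use $\|\cdot\|$ for Euclidean and operator norms. The constants $c,C,K_0$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend at most on the welfare exponent $\alpha$ below. The constant $K_0$ is taken sufficiently large.

### 2.1 Offline Comparisons and Reward Model

Consider a contextual bandit with state distribution $\rho$, features $\phi(s,a)\in\mathbb R^d$, and $M\ge2$ parties. Party $m$ has reward $C_0+\langle\theta_m,\phi(s,a)\rangle$. The matrix $(\theta_1,\dots,\theta_M)$ has rank at most $r$, where $1\le r\le\min\{M,d\}$. To keep scaling factors out of the constructions, we fix
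$$\|\theta_m\|\le2,\qquad\|\phi\|\le3,\qquad C_0=10.$$
A policy $\pi$ has mean feature $\mu_\pi=\mathbb E_{s\sim\rho,\,a\sim\pi(s)}\phi(s,a)$ and values
$$V_m(\pi)=10+\langle\theta_m,\mu_\pi\rangle\in[4,16].$$
The policy class consists either of the deterministic policies or of the randomized ones. We assume that $\{\mu_\pi\}$ is compact.

Each party labels $n$ comparisons, and all observations are independent. A comparison has a feature difference $X=\phi(s,a_1)-\phi(s,a_0)$, drawn from a distribution common to all parties. Its label satisfies
$$\mathbb P(y=1\mid X)=\Phi(\langle\theta_m,X\rangle),\qquad\Phi(x)=1/(1+e^{-x}).$$
The learner knows $\phi$, $\rho$ and the comparison distribution. We assume $\Sigma:=\mathbb E XX^\top\succeq\lambda I$, which forces $\lambda\le36/d$. Let $\mathrm{CB}(M,d,r,\lambda)$ be this class of instances, and put
$$\varepsilon=\sqrt{\frac d{\lambda n}},\qquad\bar\varepsilon=\sqrt{\frac{d+\log M}{\lambda n}}.$$

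### 2.2 Social Welfare and Pareto Gap

For a finite $\alpha\le1$, let $\psi(v)=v^\alpha/\alpha$, with $\psi=\log$ when $\alpha=0$. Isoelastic welfare is
$$J_\alpha(\pi)=\psi^{-1}\Big(\frac1M\sum_m\psi(V_m(\pi))\Big).$$
The cases $\alpha=0$ and $\alpha=1$ are Nash and Utilitarian welfare. Egalitarian welfare is $J_{-\infty}=\min_mV_m$. The welfare loss is $\mathrm{SubOpt}_\alpha(\pi)=\max_{\pi'}J_\alpha(\pi')-J_\alpha(\pi)$.

**Definition 2.1 (Pareto Gap).** A policy $\pi'$ is a *Pareto improvement* of $\pi$ if all the gains $g_m=V_m(\pi')-V_m(\pi)$ are nonnegative. The *Pareto gap* $\mathrm{Gap}(\pi)$ is the largest value of $\max_m g_m/V_m(\pi)$ over such $\pi'$.

Thus $\pi$ is $\tau$-approximate Pareto efficient exactly when $\mathrm{Gap}(\pi)<\tau$. The gap is at most $3$, and is within constant factors of the largest possible $\|g\|_\infty$.

## 3 Low-Rank Regime

We first give the algorithm. We then bound its Pareto gap, with and without a welfare constraint.

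### 3.1 Design-Weighted Welfare Algorithm

> **Algorithm 1: Design-Weighted Welfare**
>
> **Input:** The comparisons, a finite exponent $\alpha$, and a mixing parameter $\beta\in[0,1]$.
>
> 1. Split each party's data into four blocks of size $\lfloor n/4\rfloor$. For $j=1,2,3$, let $\hat\theta_m^{(j)}$ be the maximum likelihood estimator (MLE) on block $j$ over $\|\theta\|\le2$.
> 2. Select representatives $S\subseteq[M]$ and compute the weights $w$ in (2).
> 3. From blocks 3 and 4, compute the estimates $\hat\psi_m(\pi)$ of $\psi(V_m(\pi))$ defined in Appendix A.2.
> 4. Set $\omega_m=(1-\beta)/M+\beta w_m$.
>
> **Output:** $\hat\pi\in\arg\max_\pi\sum_m\omega_m\hat\psi_m(\pi)$.

**Step 1: Representatives and weights.** Let $\mathcal K=\mathrm{conv}\{\pm\hat\theta_m^{(1)}:m\in[M]\}$. Greedily choose a maximal set $S$ such that $\hat\theta_m^{(1)}-\hat\theta_{m'}^{(1)}\notin\frac12\mathcal K$ for distinct $m,m'\in S$. Among probability vectors supported on $S$, take
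$$w\in\arg\max_w\ \log\det\Big(\varepsilon^2I+\sum_{m\in S}w_m\hat\theta_m^{(2)}\hat\theta_m^{(2)\top}\Big).\tag{2}$$
This objective favors parties whose preferences the others do not represent. Restricting it to $S$ keeps $\log M$ from being multiplied by $r$ in the final bound.

**Step 2: Policy optimization.** We maximize weighted welfare, with $\beta$ controlling the departure from equal weights. The values are debiased because averaging over parties reduces variance but need not reduce bias.

### 3.2 Efficiency Guarantees

**Theorem 3.1.** *Suppose $\lambda n\ge K_0(d+\log M)$. On every instance in $\mathrm{CB}(M,d,r,\lambda)$, Algorithm 1 with $\beta=1$ satisfies, with probability at least $0.9$,*
$$\mathrm{Gap}(\hat\pi)\lesssim\sqrt{\frac{rd+\log M}{\lambda n}}.$$

For smaller $n$, every policy satisfies this bound.

*Proof Sketch.* Up to estimation error, the design gives $\|g\|_\infty^2\le D\sum_mw_mg_m^2$ for some $D\lesssim r$. Since the gains are nonnegative, $\|g\|_\infty\le D\langle w,g\rangle$. The design also has $w_m\le1/D$, so weighted welfare is estimated within $\varepsilon/\sqrt D$. The product is at most of order $\sqrt r\,\varepsilon$. See Appendix A.3. ∎

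The lower bounds use the following condition, which asks for the low-rank regime and, up to a constant, a feasible $\lambda$.

**Assumption 3.2.** $d\ge K_0r$ and $\lambda\le1/d$.

**Theorem 3.3 (Lower Bound).** *Under Assumption 3.2, every learner has an instance in $\mathrm{CB}(M,d,r,\lambda)$ on which, with probability at least $1/4$,*
$$\mathrm{Gap}(\hat\pi)\gtrsim\min\Big\{r^{-1/2},\sqrt{\frac{rd+\log M}{\lambda n}}\Big\}.$$

*Proof Sketch.* When $r$ parties have weak, independent preferences, the learner leaves each of them a surplus of order $\varepsilon/\sqrt r$. The policy set allows all $r$ surpluses to go to one party. The logarithmic term comes from hiding one interested party among $M$. See Appendix B.2. ∎

### 3.3 Welfare–Efficiency Frontier

Let $\tau_\alpha^*(\eta)$ be the infimum of all $\tau$ for which some learner guarantees
$$\mathbb P\big(\mathrm{Gap}(\hat\pi)\le\tau\ \text{ and }\ \mathrm{SubOpt}_\alpha(\hat\pi)\le\eta\big)\ge0.9$$
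on every instance in $\mathrm{CB}(M,d,r,\lambda)$. Our main result determines this function.

**Theorem 3.4.** *Fix a finite $\alpha\le1$, and define*
$$F(\eta)=\sqrt{\frac{rd+\log M}{\lambda n}}+\frac r{\eta+r/M}\cdot\frac\varepsilon{\sqrt M}.$$

1. *If $\lambda n\ge K_0d\log M$ and $\eta\ge K_0\varepsilon/\sqrt M$, then $\tau_\alpha^*(\eta)\lesssim F(\eta)$.*
2. *If Assumption 3.2 holds and $r\ge2$, then $\tau_\alpha^*(\eta)\gtrsim\min\{r^{-1/2},F(\eta)\}$ for every $\eta>0$.*

*Proof Sketch.* Mixing in the design weights costs $O(\beta)$ in welfare and registers Pareto improvements at scale $\beta/r$. We take $\beta=0$ if $\eta\le r/M$, and $\beta\asymp\min\{\eta,1\}$ otherwise. The lower bound extends the introductory example to $r-1$ minority parties. See Appendices A.3 and B.3. ∎

When $\log M\le rd$, the frontier has three regimes.

| Permitted welfare loss | Order of $F(\eta)$ |
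|---|---|
| $\eta\le r/M$ | $\sqrt M\,\varepsilon$ |
| $r/M\le\eta\le\sqrt{r/M}$ | $r\varepsilon/(\eta\sqrt M)$ |
| $\eta\ge\sqrt{r/M}$ | $\sqrt r\,\varepsilon$ |

Neither threshold depends on $n$. A learner whose welfare loss tends to zero therefore gains nothing from low rank in its worst-case gap.

The permitted loss can be smaller than the welfare lower bound of Zhong et al. (2024, Theorem 3.5). There is no contradiction, since that bound gives all parties copies of one dataset.

### 3.4 Comparison with Egalitarian Welfare

Egalitarian welfare may depend on a single party, so errors no longer average out and the conflict is stronger.

**Theorem 3.5.** *If $K_0\bar\varepsilon\le\eta\le1/2$, then $\tau^*_{-\infty}(\eta)\lesssim r\bar\varepsilon/\eta$. If Assumption 3.2 holds, $r\ge2$ and $0<\eta\le1/2$, then*
$$\tau^*_{-\infty}(\eta)\gtrsim\min\{r^{-1/2},\ r\varepsilon/\eta\}.$$

The rates agree when $\log M\lesssim d$. In particular, even with two parties, no learner makes both the Egalitarian loss and the Pareto gap uniformly $o(n^{-1/4})$. Each alone can be made $O(n^{-1/2})$. The proof is in Appendices A.3 and B.3.

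## 4 Extension to Other Diversity and Coverage Conditions

### 4.1 Diverse Populations

Let $\nu$ be the smallest nonzero eigenvalue of $M^{-1}\sum_m\theta_m\theta_m^\top$. Zhong et al. assume that this matrix has $r$ comparable nonzero eigenvalues and that $\|\theta_m\|\asymp1$. This gives $\nu\gtrsim1/r$, and excludes a direction that matters only to a very small minority.

**Theorem 4.1.** *Fix a finite $\alpha\le1$.*

1. *Every policy satisfies $\mathrm{Gap}(\pi)\lesssim\nu^{-1}\mathrm{SubOpt}_\alpha(\pi)$.*
2. *If $\nu\gtrsim1/r$ and $\lambda n\ge K_0d\log M$, then Algorithm 1 with $\beta=0$ has welfare loss $O(\varepsilon/\sqrt M)$ and gap $O(r\varepsilon/\sqrt M)$ with probability at least $0.9$.*
3. *Under Assumption 3.2, every learner has an instance on which $\mathrm{Gap}(\hat\pi)\gtrsim\min\{r^{-1/2},r\varepsilon/\sqrt M\}$ with probability at least $1/2$. This instance has $1\le\|\theta_m\|\le\sqrt2$ and exactly $r$ nonzero eigenvalues, all in $[1/(2r),4/r]$.*

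Part 1 replaces the factor $M$ in (1) by $r$ for the original algorithm of Zhong et al. Parts 2 and 3 give the optimal rate under their diversity condition. The proof is in Appendices A.3 and B.2.

### 4.2 Single-Policy Coverage

Pessimism controls welfare when the data cover only the optimal policy. Such coverage does not suffice for Theorem 3.1.

**Proposition 4.2.** *Let $d=3$ and $r=2$, and consider deterministic policies. For all $M\ge2$ and $n\ge1$, every learner has an instance with $\Sigma\succ0$ whose Nash-optimal policy satisfies $\|\Sigma^{-1/2}\mu_{\pi^*}\|\le1$, and on which, with probability at least $1/4$,*
$$\mathrm{Gap}(\hat\pi)\gtrsim\min\{1,\sqrt{M/n}\}.$$

The proof is in Appendix B.4.

## 5 Conclusion

For learned collective policies, Pareto efficiency has its own statistical rate. That rate is governed by the rank of the rewards and depends only logarithmically on the number of parties. When small minorities have distinct preferences, attaining it requires a loss in welfare, which Theorem 3.4 quantifies. In diverse populations, equal weights already attain the optimal gap.

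## 6 Discussion

**Range of the bounds.** The upper and lower bounds match when the stated rate is at most $r^{-1/2}$. We do not determine the minimax gap above that level, or the exact dependence on $\log M$ in Theorem 3.5. The upper bounds are at fixed confidence, and the debiasing step uses the known comparison distribution.

**Computation.** The MLEs and the design are convex programs, and $S$ can be found by linear programming. We make no computational claim for debiasing or for the final policy optimization.

**Future work.** One direction is a frontier that interpolates in $\nu$ between Theorems 3.4 and 4.1. Another is to ask whether ex-post efficiency has a similar price for von Neumann winners.

## A Technical Details for Upper Bounds

Throughout, $\lambda n\ge K_0(d+\log M)$. After enlarging the constant in the theorem statements, this follows from the hypotheses of each statistical upper bound. For $z\in\mathbb C^d$, define
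$$\|z\|_*=\lambda^{-1/2}\|\Sigma^{1/2}z\|\ge\|z\|.$$

### A.1 Party Estimates and Design Weights

We use two known facts about a block of $n_0=\lfloor n/4\rfloor$ comparisons with empirical covariance $\hat\Sigma$ and MLE $\hat\theta$.

- Since $\|\Sigma^{-1/2}X\|^2\le36/\lambda$, the matrix Chernoff inequality gives $\mathbb P(\hat\Sigma\not\succeq\Sigma/2)\le de^{-\lambda n_0/288}$ (Tropp, 2012, Theorem 1.1).
- Given the feature differences, $\|\hat\Sigma^{1/2}(\hat\theta-\theta_m)\|^2\lesssim(d+t)/n_0$ with probability at least $1-e^{-t}$ (Zhu et al., 2023, Lemma 3.1).

Together they give
$$\mathbb P\Big(\|\hat\theta-\theta_m\|_*^2>C\frac{d+t}{\lambda n}\Big)\le e^{-t}+de^{-c\lambda n},\qquad\mathbb E\min\{1,\|\hat\theta-\theta_m\|_*^2\}\lesssim\varepsilon^2.\tag{3}$$
The second bound follows by integrating the first and using $de^{-c\lambda n}\le\varepsilon^2/c$.

The sets $\hat\theta_m^{(1)}+\frac14\mathcal K$, for $m\in S$, are disjoint and lie in $\frac54\mathcal K$. Comparing volumes in the span of $\mathcal K$ gives $|S|\le5^d$. Moreover, $S$ is independent of block 2, and $Mde^{-c\lambda n}\le0.005$. By (3) and union bounds, each of the following three events has probability at least $0.99$:
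$$\mathcal E_j:\ \max_{m\in[M]}\|\hat\theta_m^{(j)}-\theta_m\|_*\le C\bar\varepsilon\quad(j=1,3),\qquad\mathcal E_2:\ \max_{m\in S}\|\hat\theta_m^{(2)}-\theta_m\|_*\le C\varepsilon.$$

**Lemma A.1 (Design weights).** *On $\mathcal E_1\cap\mathcal E_2$ there is a number $0\le D\lesssim r$ with $D\|w\|\lesssim\sqrt r$, such that the gains of every Pareto improvement of every policy satisfy*
$$\|g\|_\infty\lesssim\bar\varepsilon+\sqrt r\,\varepsilon+D\langle w,g\rangle.$$

*Proof.* Write $v_m=\hat\theta_m^{(2)}$, and set
$$A_0=\sum_mw_mv_mv_m^\top,\qquad A=\varepsilon^2I+A_0,\qquad D=\mathrm{tr}(A^{-1}A_0).$$

**Step 1: Optimality of the design.** The partial derivatives in (2) are $v_m^\top A^{-1}v_m$, and their $w$-average is $D$. Hence $v_m^\top A^{-1}v_m\le D$ on $S$, with equality when $w_m>0$. Since $w_mv_mv_m^\top\preceq A$, we get $w_mD\le1$. Therefore $D^2\|w\|^2\le D$.

Let $P$ be the orthogonal projection onto the span of the true parameters. We have $A^{-1}A_0\preceq I$ and $A^{-1}A_0\preceq\varepsilon^{-2}A_0$. Apply the first bound on the range of $P$ and the second on its complement. On $\mathcal E_2$ this gives
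$$D\le r+\varepsilon^{-2}\sum_mw_m\|(I-P)v_m\|^2\lesssim r.$$

**Step 2: Gains of the representatives.** Write $g_m=\langle\theta_m,z\rangle$, where $z=\mu_{\pi'}-\mu_\pi$ and $\|z\|\le6$. For $m\in S$, Cauchy–Schwarz gives
$$\langle v_m,z\rangle^2\le Dz^\top Az\le D\Big(36\varepsilon^2+\sum_jw_j\langle v_j,z\rangle^2\Big).$$
Put $G=\max_{m\in S}g_m$. On $S$ we have $|\langle v_m,z\rangle-g_m|\lesssim\varepsilon$ and $0\le g_m\le G$. Thus
$$G^2\lesssim(1+D)\varepsilon^2+DG\langle w,g\rangle,$$
and so $G\lesssim\sqrt r\,\varepsilon+D\langle w,g\rangle$.

**Step 3: Gains of the other parties.** By maximality of $S$, every $\hat\theta_m^{(1)}$ differs from that of some representative by an element of $\frac12\mathcal K$. Consequently,
$$\max_{m\in[M]}|\langle\hat\theta_m^{(1)},z\rangle|\le2\max_{m\in S}|\langle\hat\theta_m^{(1)},z\rangle|.$$
On $\mathcal E_1$ this implies $\|g\|_\infty\le2G+C\bar\varepsilon$. ∎

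### A.2 Debiased Values

Set $K=\lfloor c_0/\varepsilon^2\rfloor$, where the constant $c_0$ is chosen below. Taking $c_0$ small and then $K_0$ large ensures $1\le K\le n_0$.

**Lemma A.2.** *There are estimates $\hat\psi_m(\pi)$, computed from blocks 3 and 4, with the following property. For any probability vector $\omega$ determined by blocks 1 and 2, with probability at least $0.98$,*
$$\sup_\pi\Big|\sum_m\omega_m\big(\hat\psi_m(\pi)-\psi(V_m(\pi))\big)\Big|\lesssim\varepsilon\big(\|\omega\|+2^{-K}\big).$$

*Proof.* Pairings of complex vectors are bilinear in this proof.

**Step 1: One vector for all policies.** The series $\psi(10+x)=\sum_{j\ge0}b_jx^j$ has radius of convergence at least $10$. In the Hilbert space $\mathcal H=\bigoplus_{j\ge0}(\mathbb C^d)^{\otimes j}$, define
$$\iota(\theta)=\big((\theta/3)^{\otimes j}\big)_{j\ge0},\qquad\ell_\pi(v)=\sum_jb_j\langle v_j,(3\mu_\pi)^{\otimes j}\rangle.$$
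The map $\iota$ is holomorphic and bounded by a constant on $\|\theta\|<5/2$. Also,
$$\|\ell_\pi\|^2\le\sum_jb_j^29^{2j}\lesssim1,\qquad\ell_\pi(\iota(\theta_m))=\psi(V_m(\pi)).$$
It therefore suffices to estimate $\sum_m\omega_m\iota(\theta_m)$ in $\mathcal H$.

**Step 2: Inverting the score.** Fix $m$ and let $\theta_0=\hat\theta_m^{(3)}$. With expectations over a fresh $X$, define
$$H=\mathbb E\big[\Phi'(\langle\theta_0,X\rangle)XX^\top\big],\qquad Q(z)=H^{-1}\mathbb E\big[X\{\Phi(\langle\theta_0+z,X\rangle)-\Phi(\langle\theta_0,X\rangle)\}\big].$$
Both are known to the learner. Since $|\langle\theta_0,X\rangle|\le12$, we have $H\succeq c\Sigma$. Bessel's inequality then gives, for every square-integrable scalar $\zeta$,
$$\|H^{-1}\mathbb E[X\zeta]\|_*\lesssim\lambda^{-1/2}\|\zeta\|_{L^2}.$$
On the strip $|\mathrm{Im}\,x|<1$, the function $\Phi$ is holomorphic with bounded second derivative. Hence $Q$ is holomorphic for $\|z\|_*<1/6$, and there
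$$\|(Q'(z)-I)v\|_*\lesssim\lambda^{-1/2}\|z\|\,\|\langle v,X\rangle\|_{L^2}\le\|z\|_*\|v\|_*.$$
Choose a constant $\varrho\le1/8$ such that $z-Q(z)$ is $\frac12$-Lipschitz on $\|z\|_*\le\varrho$. For $\|h\|_*<\varrho/2$, the map $z\mapsto h+z-Q(z)$ is a contraction of that ball. Its unique fixed point $\Gamma(h)$ is holomorphic in $h$, being a uniform limit of holomorphic iterates.

Thus $f(h)=\iota(\theta_0+\Gamma(h))$ is bounded and holomorphic on $\|h\|_*<\varrho/2$. Write its Taylor series as $\sum_{k\ge0}f_k[h,\dots,h]$, with $f_k$ symmetric and $k$-linear. Cauchy's estimate and polarization, whose constant is $k^k/k!\le e^k$, give a constant $C_1$ with
$$\|f_k[h_1,\dots,h_k]\|\le C_1^k\prod_i\|h_i\|_*\qquad(k\ge1).$$

**Step 3: The estimator.** For each $k\le K$, take $k$ disjoint batches of size $\lfloor n_0/k\rfloor$ from block 4. Let $\hat h_{k,i}$ be the average of $H^{-1}X(y-\Phi(\langle\theta_0,X\rangle))$ over batch $i$. Define
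$$\hat f_m=f_0+\sum_{k=1}^Kf_k[\hat h_{k,1},\dots,\hat h_{k,k}],\qquad\hat\psi_m(\pi)=\mathrm{Re}\,\ell_\pi(\hat f_m).$$

Condition on blocks 1–3, and suppose $\mathcal E_3$ holds. Then $\delta_m=\|\theta_m-\theta_0\|_*$ is smaller than any prescribed constant once $K_0$ is large. The vector $h=Q(\theta_m-\theta_0)$ has $\|h\|_*\le3\delta_m/2<\varrho/2$, so $f(h)=\iota(\theta_m)$. Since $\mathbb E\|H^{-1}X\|_*^2\lesssim d/\lambda$,
$$\mathbb E\hat h_{k,i}=h,\qquad C_1^2\,\mathbb E\|\hat h_{k,i}\|_*^2\le s_k^2:=C_2(\delta_m^2+k\varepsilon^2).$$
Choose $c_0$ small and $K_0$ large so that $s_k\le1/2$ for all $k\le K$. For each $k$ the batches are independent. Minkowski's inequality therefore gives
$$\big(\mathbb E\|\hat f_m-f_0\|^2\big)^{1/2}\le\sum_{k=1}^Ks_k^k\le\sum_{k=1}^K2^{1-k}s_k\lesssim\delta_m+\varepsilon.$$
By the same independence, $\mathbb E\hat f_m$ is the degree-$K$ Taylor polynomial of $f$ evaluated at $h$. Hence
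$$\|\mathbb E\hat f_m-\iota(\theta_m)\|\le\sum_{k>K}s_1^k\lesssim2^{-K}(\delta_m+\varepsilon).$$

**Step 4: Averaging.** The $\hat f_m$ are conditionally independent, so their variances add in $\mathcal H$. Applying Jensen's inequality to the bias,
$$\mathbb E\Big\|\sum_m\omega_m(\hat f_m-\iota(\theta_m))\Big\|^2\lesssim\sum_m(\omega_m^2+4^{-K}\omega_m)(\delta_m^2+\varepsilon^2).$$
Now integrate over block 3 on $\mathcal E_3$. This block is independent of $\omega$, and $\mathbb E[\delta_m^2\mathbf 1_{\mathcal E_3}]\lesssim\varepsilon^2$ by (3). Markov's inequality and $\mathbb P(\mathcal E_3)\ge0.99$ finish the proof. ∎

### A.3 Proofs of the Upper Bounds

We work on $\mathcal E_1\cap\mathcal E_2$ and the event of Lemma A.2, which together have probability at least $0.9$. Put
$$\Delta=\varepsilon\big(M^{-1/2}+\beta\|w\|+2^{-K}\big).$$
Since $\|\omega\|\le M^{-1/2}+\beta\|w\|$, the definition of $\hat\pi$ gives, for every $\pi$,
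$$\sum_m\omega_m\big(\psi(V_m(\pi))-\psi(V_m(\hat\pi))\big)\lesssim\Delta.\tag{4}$$
On $[4,16]$ we have $\psi'\asymp1$. Every Pareto improvement of $\hat\pi$ therefore has $\langle\omega,g\rangle\lesssim\Delta$. For $\beta>0$, Lemma A.1 yields
$$\mathrm{Gap}(\hat\pi)\lesssim\bar\varepsilon+\sqrt r\,\varepsilon+\frac{r\varepsilon}\beta\big(M^{-1/2}+2^{-K}\big).\tag{5}$$

**Proof of Theorem 3.1.** We may assume $\sqrt r\,\varepsilon\le1$, since the gap is at most $3$. Apply (5) with $\beta=1$. We have $r/\sqrt M\le\sqrt r$ and $r\varepsilon2^{-K}\lesssim r\varepsilon^2\le\sqrt r\,\varepsilon$. The gap is thus $O(\bar\varepsilon+\sqrt r\,\varepsilon)$, as claimed. ∎

**Proof of Theorem 3.4(1).** The sample-size condition gives $2^{-K}\le M^{-1/2}$. Let $\beta\le1/2$, and apply (4) to a welfare maximizer. The terms weighted by $\beta w_m$ total $O(\beta)$ in absolute value. Hence, for a constant $C_3\ge1$,
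$$\mathrm{SubOpt}_\alpha(\hat\pi)\le C_3\big(\varepsilon/\sqrt M+\beta\big).\tag{6}$$
Take $K_0\ge2C_3$.

If $\eta\le r/M$, choose $\beta=0$. The loss is at most $\eta$, and every Pareto improvement has
$$\|g\|_\infty\le M\langle\omega,g\rangle\lesssim\sqrt M\,\varepsilon\lesssim F(\eta).$$
Otherwise choose $\beta=\min\{\eta,1\}/(2C_3)$. Then (6) bounds the loss by $\eta$, and (5) bounds the gap by $O(F(\eta))$. ∎

**Proof of the upper bound in Theorem 3.5.** Let $\hat V_m(\pi)=10+\langle\hat\theta_m^{(1)},\mu_\pi\rangle$ and $\beta=\eta/24$. Choose $\hat\pi$ to maximize
$$\min_m\hat V_m(\pi)+\beta\sum_mw_m\hat V_m(\pi).$$
On $\mathcal E_1$, this objective is uniformly within $O(\bar\varepsilon)$ of its true counterpart. The Egalitarian loss is therefore at most $C\bar\varepsilon+12\beta\le\eta$. A Pareto improvement does not lower $\min_mV_m$, so it satisfies $\beta\langle w,g\rangle\lesssim\bar\varepsilon$. Lemma A.1 gives a gap of $O(r\bar\varepsilon/\eta)$. ∎

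**Proof of Theorem 4.1(1)–(2).** Write the gains of a Pareto improvement of $\pi$ as $g_m=\langle\theta_m,z\rangle$, with $z$ projected onto the span of the parameters. Then
$$\|g\|_\infty^2\le4\|z\|^2\le\frac4{\nu M}\sum_mg_m^2\le\frac{4\|g\|_\infty}{\nu M}\sum_mg_m.$$
Since $\psi'\asymp1$ and $g\ge0$, we have $M^{-1}\sum_mg_m\lesssim\mathrm{SubOpt}_\alpha(\pi)$. This proves part 1. Part 2 follows from (6) with $\beta=0$. ∎

## B Technical Details for Lower Bounds

### B.1 A Common Construction

Fix $1\le k\le r$ and $0<\tau\le k^{-1/2}$. Put $p=d-k-2\ge d/2$ and $\gamma=\sqrt{\lambda d}\le1$. Define the set of transfers
$$T=\Big\{x\in\mathbb R^k:\ \sum_jx_j=0,\ \ \max_jx_j-\min_jx_j\le\tau\Big\}.$$
It is convex, and its elements satisfy $\|x\|_\infty\le\tau$ and $\|x\|\le1$. It also has the invariance familiar from greedy load balancing:
$$x\in T,\ \ j\in\arg\min_ix_i\quad\Longrightarrow\quad x+\tau e_j-\frac\tau k\mathbf 1\in T.\tag{7}$$
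Indeed, $x_j+\tau$ is at least every other coordinate, and exceeds each by at most $\tau$.

There is one state. An action is a tuple $(x,t,u,v)$ with
$$x\in T,\qquad t\in[0,1],\qquad u\in\mathbb R^p,\ \|u\|\le1,\qquad v\in\mathrm{conv}\{0,\gamma e_1,\dots,\gamma e_d\}.$$
Its feature is $\phi=(x,t,1,u)+v$, which has norm at most $3$. A comparison fixes $(x,t,u)$ and compares $v=\gamma e_i$ with $v=0$, for a uniform $i\in[d]$. Thus $\Sigma=\lambda I$.

The action set is convex and $\phi$ is affine, so every lottery has the same values as its mean action. For either policy class, we may therefore write the learner's output as $(\hat x,\hat t,\hat u,\hat v)$. All changes of action below leave $\hat v$ fixed.

**Lemma B.1 (Unclaimed surplus).** *There is a constant $c_1>0$ for which the following holds under Assumption 3.2. Take $q\le r$ disjoint groups of at most $h$ parties each. In group $j$, let the last $p$ coordinates of the parameter be $a\xi_j/\sqrt p$, where $\xi_1,\dots,\xi_q$ are independent and uniform on $\{\pm1\}^p$. Let all other parameter entries be fixed. If $a\le c_1\varepsilon/(2\sqrt h)$, then for any learner, with probability at least $1/2$, there is $u'$ with $\|u'\|\le1$ and*
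$$\frac a{\sqrt p}\langle\xi_j,u'-\hat u\rangle=\frac a{4\sqrt q}\qquad\text{for every }j\in[q].$$

*Proof.* Let $\Xi=(\xi_1,\dots,\xi_q)\in\mathbb R^{p\times q}$. We choose $c_1$ small and then $K_0$ large, so that $q\le c_1p$.

**Step 1: Reduction to a few revealed entries.** Condition on all feature differences. The entry $\Xi_{ij}$ affects $N_{ij}$ labels, each with law $\mathrm{Ber}(\Phi(s\Xi_{ij}))$, where $s=\gamma a/\sqrt p$ and $\sum_iN_{ij}\le hn$. The relative entropy between the two possible laws of one label is $s\tanh(s/2)\le s^2/2$.

Let $\delta_{ij}$ be the total variation distance between the two laws of these $N_{ij}$ labels. By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_i\delta_{ij}\le\frac s2\sum_i\sqrt{N_{ij}}\le\frac s2\sqrt{phn}\le\frac{c_1d}4\le c_1p.$$
The two laws can be written as $(1-\delta_{ij})R+\delta_{ij}R_\pm$ with a common component $R$. We may thus generate the labels by first tossing independent coins $Z_{ij}\sim\mathrm{Ber}(\delta_{ij})$, independent of $\Xi$, and consulting $\Xi_{ij}$ only when $Z_{ij}=1$. Put $Y_{ij}=Z_{ij}\Xi_{ij}$.

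**Step 2: The output has small correlation with $\Xi$.** Given $Y$, the data and the learner's randomness, the entries of $\Xi-Y$ are independent, centered and bounded by $1$. Hence $\mathbb E\|(\Xi-Y)^\top\hat u\|^2\le q$.

For any matrix with independent centered entries, Latała (2005) proves
$$\mathbb E\|Y\|\lesssim\max_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EY_{ij}^4\Big)^{1/4}.$$
Here the right side is at most $\sqrt q+\sqrt{c_1p}+(c_1pq)^{1/4}\le3\sqrt{c_1p}$. Thus $\mathbb E\|\Xi^\top\hat u\|\lesssim\sqrt{c_1p}$. For small $c_1$, Markov's inequality gives $\|\Xi^\top\hat u\|\le\sqrt p/4$ with probability at least $3/4$.

**Step 3: Constructing the surplus.** The smallest singular value of a $p\times q$ random sign matrix is at least $\sqrt p-C(\sqrt q+2)$ with probability at least $1-2e^{-4}$ (Vershynin, 2018, Theorem 4.6.1). For small $c_1$, this bound is at least $\sqrt p/2$. When both events hold, set
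$$u'=\Xi(\Xi^\top\Xi)^{-1}\Big(\Xi^\top\hat u+\frac14\sqrt{\frac pq}\,\mathbf 1\Big).$$
It satisfies the required equations, and $\|u'\|\le(\sqrt p/4+\sqrt p/4)/(\sqrt p/2)=1$. ∎

In each application below, a failure probability under the prior implies at least the same failure probability on some fixed instance.

### B.2 Proofs of Theorems 3.3 and 4.1(3)

**Step 1: Concentrating the surplus.** Take $k=q=r$, with $r$ nonempty groups of size at most $h$. Set
$$a=\min\Big\{\frac{c_1\varepsilon}{2\sqrt h},\frac1r\Big\},\qquad\tau=\frac{a\sqrt r}4.$$
Group $j$ has parameter $(e_j,0,0,a\xi_j/\sqrt p)$. Any remaining party has parameter $0$.

On the event of Lemma B.1, replacing $\hat u$ by $u'$ gives every group exactly $\tau/r$. Now apply (7) to $\hat x$. After both changes, one group gains $\tau$ and all other values are unchanged. With probability at least $1/2$, therefore,
$$\mathrm{Gap}(\hat\pi)\ge\tau/16\gtrsim\min\big\{r^{-1/2},\ \varepsilon\sqrt{r/h}\big\}.\tag{8}$$

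For Theorem 4.1(3), divide all parties as equally as possible among the groups. Every group has between $M/(2r)$ and $2M/r$ members, so (8) gives the stated rate. The Gram matrix of the group parameters is $I+a^2\Xi^\top\Xi/p$. Its eigenvalues lie in $[1,2]$, because $\|\Xi\|^2\le pr$ and $a\le1/r$. The claimed norm and eigenvalue bounds follow.

**Step 2: The logarithmic term.** Use the same action space, and let
$$b=\min\Big\{1,\ 2\sqrt{\log(1+M/4)/(\lambda n)}\Big\}.$$
Let $P_0$ be the law of the experiment when all parameters vanish. Choose $\sigma\in\{\pm1\}$ with $P_0(\sigma\hat u_p\le0)\ge1/2$. Under $P_m$, party $m$ has parameter $\sigma be_d$ and all other parameters vanish.

Under $P_0$, the likelihood ratios $dP_m/dP_0$ are independent and have mean $1$. Their second moment is
$$\big(1+d^{-1}\tanh^2(\gamma b/2)\big)^n\le e^{n\lambda b^2/4}\le1+M/4.$$
The mixture $M^{-1}\sum_mP_m$ thus has $\chi^2$-divergence at most $1/4$ from $P_0$, and total variation distance at most $1/4$. Hence $P_m(\sigma\hat u_p\le0)\ge1/4$ for some $m$. On this event, replacing $\hat u$ by $\sigma e_p$ gives party $m$ at least $b$ and affects nobody else. The gap is then at least $b/16$.

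Taking the larger of this bound and (8) with $h=1$ proves Theorem 3.3. ∎

### B.3 Proofs of the Lower Bounds in Theorems 3.4 and 3.5

**Step 1: A dichotomy.** Let $k=r-1$, $0<\kappa\le1$ and $1\le h\le M-k$. Set
$$\tau=\min\Big\{\frac{c_1k\varepsilon}{8\kappa\sqrt h},\ \frac1{16\sqrt k}\Big\},\qquad a=\frac{4\kappa\tau}k\le\frac14.$$
There are $k$ *minority* parties, with parameters $(e_j,1,0,0)$. There are $h$ *payers*, with common parameter $(0,-\kappa,-1,a\xi_1/\sqrt p)$. Any remaining party has parameter $0$. The rank is at most $r$, and all norms are at most $2$.

Apply Lemma B.1 with $q=1$. With probability at least $1/2$, a change of $u$ gives each payer $a/4=\kappa\tau/k$. On this event there are two cases.

- If $\hat t\le1/2$, make this change, increase $t$ by $\tau/k$, and apply (7). One minority party gains $\tau$, and all other values are unchanged. Thus $\mathrm{Gap}(\hat\pi)\ge\tau/16$.
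- If $\hat t>1/2$, resetting $t$ to $0$ gives each payer $\kappa\hat t$ and costs each minority party $\hat t$.

Suppose $\kappa$ and $h$ are chosen so that the second case forces a welfare loss greater than $\eta$. Then
$$\tau_\alpha^*(\eta)\gtrsim\min\Big\{r^{-1/2},\ \frac{r\varepsilon}{\kappa\sqrt h}\Big\}.\tag{9}$$

**Step 2: Finite $\alpha$.** Take $h=M-k$ and $\kappa=C_4(\eta+r/M)$, with $C_4\ge2$ a large constant. If $\kappa>1$, the second term of $F(\eta)$ is at most $C_4\sqrt r\,\varepsilon$, and Theorem 3.3 already gives the claim.

Otherwise $r\le M/2$, so $h\ge M/2$. When $\hat t>1/2$, resetting $t$ raises $\psi(J_\alpha)$ by at least
$$\hat t\,\frac{c\kappa h-Ck}M\ge\frac{c\kappa}8,$$
where $c$ and $C$ bound $\psi'$ on $[4,16]$ and $C_4\ge4C/c$. The welfare loss is thus at least $c\kappa/(8C)$, which exceeds $\eta$ for large $C_4$. Combining (9) with Theorem 3.3 proves Theorem 3.4(2).

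**Step 3: Egalitarian welfare.** Take $h=1$ and $\kappa=2\eta$. At every action the payer has value at most $9+2a\le9.5$, while every other party has value at least $10-\tau>9.5$. Egalitarian welfare therefore equals the payer's value. When $\hat t>1/2$, the loss is at least $\kappa\hat t>\eta$. Now (9) gives the claim. ∎

### B.4 Proof of Proposition 4.2

Take one state and four actions $A_+,A_-,B_+,B_-$, with features $e_1,-e_1,e_2,e_3$. With probability $1/(10Mn)$, a comparison matches $A_+$ against a uniform choice from $B_+,B_-$. Otherwise it matches $A_+$ against $A_-$. Then $\Sigma$ is invertible and $\Sigma\succeq e_1e_1^\top$, so $\|\Sigma^{-1/2}e_1\|\le1$.

Let $\delta=1/(4\sqrt{Mn})$ and $\tau=\min\{1,M\delta\}/4$. For $\sigma\in\{\pm\}$, define an instance by the following values of $V_m-10$.

| | $A_\sigma$ | $A_{-\sigma}$ | $B_\sigma$ | $B_{-\sigma}$ |
|---|---|---|---|---|
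| Party 1 | $\delta$ | $-\delta$ | $-1$ | $-\delta+\tau$ |
| Other parties | $\delta$ | $-\delta$ | $-1$ | $-\delta$ |

These values are linear in the features, with parameters of norm at most $2$ and rank at most $2$. The action $A_\sigma$ dominates $A_{-\sigma}$ and $B_\sigma$, and
$$\log J_0(A_\sigma)-\log J_0(B_{-\sigma})\ge\frac{2\delta}{16}-\frac\tau{4M}>0.$$
So $A_\sigma$ is Nash optimal, and it satisfies the coverage condition.

The action $B_{-\sigma}$ is a Pareto improvement of $A_{-\sigma}$, and $A_\sigma$ is one of $B_\sigma$. In both cases some party gains at least $\tau$. A gap below $\tau/16$ therefore requires an output in $\{A_\sigma,B_{-\sigma}\}$. These two sets, one for each sign, are disjoint.

By Pinsker's inequality and a union bound over the rare comparisons, the two data laws are within total variation distance
$$\delta\sqrt{Mn}+\frac1{10}=0.35.$$
On one of the two instances, the gap is thus at least $\tau/16\gtrsim\min\{1,\sqrt{M/n}\}$ with probability at least $(1-0.35)/2>1/4$. ∎
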